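# Systems of Variational Inequalities on Subspaces and Zeros of Accretive Operators: The Convergence Threshold in Each Uniformly Convex and Uniformly Smooth Space

Claude

*Autonomous unpublished manuscript*

We consider a cyclic system of $N$ variational inequalities with inverse-strongly accretive mappings, posed on a subspace that is a sunny nonexpansive retract of a uniformly convex and uniformly smooth Banach space. We assume that the system has a solution whose first component is a zero of a given accretive operator, and we select one such point by a strongly accretive variational inequality. The admissible parameters are governed by a number $\varrho$ that is defined by linear operators alone. If $\varrho<1$, an implicit and an explicit scheme converge strongly to the selected point for all nonlinear data. If $\varrho>1$, that point need not exist. The case $\varrho=1$ is left open. We bound $\varrho$ in $q$-uniformly smooth spaces and, for the usual notion of inverse-strong accretivity, determine it in $L^p$ for $2\le p<\infty$ and every $N$.

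## 1. Introduction and Preliminaries

All spaces are real, and $\to$ means convergence in norm. The Banach space $X$ is uniformly convex and uniformly smooth. Its normalized duality mapping $J$ is therefore single-valued and uniformly continuous on bounded sets. By uniform convexity, for each $\epsilon>0$ there is $\delta>0$ such that
$$
\|x\|=1,\quad \|y\|\le1,\quad \|x-y\|\ge\epsilon\quad\Longrightarrow\quad \langle x-y,Jx\rangle\ge2-\|x+y\|\ge\delta. \tag{1}
$$
Fix $q>1$ and put $j_qx=\|x\|^{q-2}Jx$, with $j_q0=0$. If $X$ is $q$-uniformly smooth, there is a constant $K$ with
$$
\|x+y\|^q\le\|x\|^q+q\langle y,j_qx\rangle+K\|y\|^q,\qquad x,y\in X. \tag{2}
$$
In $L^p$ with $p\ge2$, this holds with $q=2$ and $K=p-1$; see [1]. We assume (2) only where we say so.

Let $C\ne\{0\}$ be a nonempty closed convex set with $C\pm C\subset C$, that is, a closed subspace. Let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto $C$. The variational characterization of such retractions [2] says here that $\Pi_Cx$ is the only point of $C$ with $\langle x-\Pi_Cx,Jy\rangle=0$ for all $y\in C$. In particular, $\Pi_C$ is linear.

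A mapping $M$ is *$\gamma$-strongly accretive*, where $\gamma>0$, if $\langle Mx-My,J(x-y)\rangle\ge\gamma\|x-y\|^2$ for all $x,y$. It is *accretive* if this holds with $\gamma=0$, and the same term is used for set-valued operators. Let $A\subset X\times X$ be accretive with $\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)$. The resolvents $J_r=(I+rA)^{-1}$ are nonexpansive self-mappings of $C$ with fixed point set $A^{-1}0$. The resolvent identity gives
$$
\|x-J_sx\|\le2\|x-J_rx\|,\qquad 0<s\le r. \tag{3}
$$

Let $N\ge2$ and $\alpha_i,\mu_i>0$, and let $B_1,\dots,B_N:C\to X$ satisfy
$$
\langle B_ix-B_iy,j_q(x-y)\rangle\ge\alpha_i\|B_ix-B_iy\|^q,\qquad x,y\in C. \tag{4}
$$
For $q=2$ this is the usual $\alpha_i$-inverse-strong accretivity. With indices taken modulo $N$, we seek $(x_1,\dots,x_N)\in C^N$ such that
$$
\langle\mu_iB_ix_i+x_{i+1}-x_i,J(y-x_{i+1})\rangle\ge0,\qquad y\in C,\quad i=1,\dots,N. \tag{5}
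$$
Let $\Omega$ be the set of first components of solutions, and put $\Delta=\Omega\cap A^{-1}0$. Given a Lipschitz and $\gamma$-strongly accretive mapping $M:C\to C$, the problem is to find
$$
x^*\in\Delta\quad\text{with}\quad\langle Mx^*,J(x^*-u)\rangle\le0\quad\text{for all }u\in\Delta. \tag{6}
$$
By strong accretivity there is at most one solution. These hypotheses on $X,C,A,B_i$ and $M$ are our *standing assumptions*.

The system with $N=2$ was studied in Hilbert space by Ceng, Wang and Yao [3], and in Banach spaces by Cai and Bu [4]. Ceng, Al-Mezel and Ansari [5, Theorems 18 and 21] solved (6) for $N=q=2$ and $M=V-I$, where $V$ is linear and strongly positive with coefficient in $(1,2)$. They assume (2), written with $K=2\kappa^2$, and
$$
\alpha_1/\mu_1>K/2,\qquad\alpha_2/\mu_2>K/2. \tag{7}
$$
Their explicit scheme also requires $J$ to be weakly sequentially continuous. Related work treats $q$-uniformly smooth spaces [6], longer systems [7], and spaces without weak continuity of $J$ [8]. These methods rest on the nonexpansiveness of each $I-\mu_iB_i$.

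The closest results we know beyond that range are the composition theorems of Bartz, Dao and Phan [9] and of Giselsson and Moursi [10]. They hold in Hilbert space. For two factors with $\mu_1\mu_2<4\alpha_1\alpha_2$, they show that a relaxation of $(I-\mu_2B_2)(I-\mu_1B_1)$ is nonexpansive.

The numbers $\mu_i$ are data of the problem, since changing them changes $\Omega$. A restriction on them therefore excludes problems. Our aim is to find, for each space, how much restriction is needed.

For $t\ge0$, let $\mathcal A(t)$ be the class of mappings $S:C\to C$ with
$$
\|Sx-Sy\|^q\le t^{q-1}\langle Sx-Sy,j_q(x-y)\rangle,\qquad x,y\in C.
$$
Put
$$
S_i=\mu_i\Pi_CB_i,\qquad b_i=\mu_i\alpha_i^{-1/(q-1)},\qquad b=(b_1,\dots,b_N).
$$
Then $S_i\in\mathcal A(b_i)$, and (5) says that $x_{i+1}=x_i-S_ix_i$ for all $i$. We call such a tuple a *cycle* of $(S_1,\dots,S_N)$.

**Definition 1.** A vector $b\in(0,\infty)^N$ is *admissible* if every cycle of every tuple of linear operators $L_i\in\mathcal A(b_i)$ is constant, that is, $x_1=\dots=x_N$. Put
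$$
\varrho(b)=\inf\{s>0:\ b/s\text{ is admissible}\}\in[0,\infty].
$$

The function $\varrho$ is positively homogeneous and depends only on $C$, $q$ and $N$. We prove the following.

* If $\varrho(b)<1$ and $\Delta\ne\emptyset$, then (6) has a solution, and implicit and explicit schemes converge strongly to it (Theorems 10 and 12).
* If $\varrho(b)>1$, then (6) can have no solution even though $\Delta\neq\emptyset$ (Theorem 15).
* For $q=2$ and $C=L^p$ of dimension at least two, $2\le p<\infty$, the function $\varrho$ is explicit (Theorem 16). For $N=2$, the condition $\varrho(b)<1$ then reads $\alpha_1/\mu_1+\alpha_2/\mu_2>p-1$, which is the sum of the two inequalities in (7).

The main argument turns each possible failure of convergence into a nonconstant cycle of linear operators. Testing a nonlinear loop on a class of simpler ones, and then passing along a homotopy, is a familiar strategy in feedback stability; compare [11].

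We now collect the tools.

**Lemma 2.**

(a) *Members of $\mathcal A(t)$ are accretive and $t$-Lipschitz. The classes increase with $t$, $s\mathcal A(t)=\mathcal A(st)$ for $s>0$, and $\mathcal A(t)+\mathcal A(t')\subset\mathcal A(t+t')$.*

(b) *An $\ell$-Lipschitz, $m$-strongly accretive self-mapping of $C$ belongs to $\mathcal A\big((\ell^q/m)^{1/(q-1)}\big)$.*

*Proof.* The class $\mathcal A(1)$ is convex because $\|\cdot\|^q$ is convex. This gives the statement on sums. The other statements follow directly from the definition. □

When $\varrho(b)<1$, we fix $\eta\in(0,1]$ such that $(b_1+\eta,\dots,b_N+\eta)$ is admissible. A constant cycle $\xi$ satisfies $L_j\xi_j=0$ for all $j$, so we have the following principle.

> **(P)** If $L_i\in\mathcal A(b_i+\eta)$ are linear and $L_j$ is strongly accretive, then every cycle $\xi$ of $(L_1,\dots,L_N)$ has $\xi_j=0$.

The next lemma uses a standard linearization device; see [12, Chapter 7].

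**Lemma 3.** *Let $S:C\to C$ be Lipschitz and let $x,y\in C$. There is a linear $L:C\to C$ with $L(x-y)=Sx-Sy$ and $\|L\|\le\operatorname{Lip}S$. Moreover, $L$ inherits from $S$ accretivity, $m$-strong accretivity, and membership in $\mathcal A(t)$.*

*Proof.* For $h\in C$, let $\mathcal K(h)$ be the closed convex hull of $\{(S(z+sh)-Sz)/s:z\in C,\ s>0\}$. This set is weakly compact.

Let $E\subset C$ be a finite-dimensional subspace containing $x$ and $y$, and let $k\ge1$. Convolve $S|_E$ with a smooth probability density on $E$ supported in the ball of radius $1/k$. The result is a $C^1$ mapping $S_{E,k}:E\to C$ with $S_{E,k}'(z)h\in\mathcal K(h)$ for $z,h\in E$. Hence
$$
L_{E,k}=\int_0^1S_{E,k}'(y+s(x-y))\,ds
$$
satisfies $L_{E,k}h\in\mathcal K(h)$ and $\|L_{E,k}(x-y)-(Sx-Sy)\|\le2(\operatorname{Lip}S)/k$.

Let $Lh$ be the weak limit of $L_{E,k}h$ along an ultrafilter refining the order filter of the pairs $(E,k)$. Then $L$ is linear, $L(x-y)=Sx-Sy$, and $Lh\in\mathcal K(h)$. Each listed property is, for fixed $h$, a closed convex condition on $Lh$ that the difference quotients of $S$ satisfy. □

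**Lemma 4.** *For each $\theta>0$ there is $\Lambda(\theta)$ with the following property. Suppose that $\xi,v\in C$, $\xi\ne0$, and*
$$
\|v\|\le\|\xi\|/\theta,\qquad\langle v,J\xi\rangle\ge\theta\|\xi\|^2. \tag{8}
$$
*Then there is a linear, $(\theta/2)$-strongly accretive $T:C\to C$ with $T\xi=v$ and $\|T\|\le\Lambda(\theta)$.*

*Proof.* We may assume $\|\xi\|=1$. Put $Px=\langle x,J\xi\rangle\xi$ and
$$
Tx=\langle x,J\xi\rangle v+\Lambda_0(x-Px).
$$
Let $\|x\|=1$. Since $\|P\|=1$, we have $\langle x-Px,Jx\rangle\ge0$.

If $\|x-Px\|<\epsilon$, then $x$ is within $2\epsilon$ of $\xi$ or $-\xi$. For a suitable $\epsilon$ depending only on $\theta$, uniform continuity of $J$ then gives $\langle x,J\xi\rangle\langle v,Jx\rangle\ge\theta/2$.

If $\|x-Px\|\ge\epsilon$, then (1) gives $\langle Tx,Jx\rangle\ge\Lambda_0\delta-1/\theta$. It suffices to take $\Lambda_0=(\theta+1/\theta)/\delta$. □

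We give $C^N$ the norm $\|\xi\|=\sum_i\|\xi_i\|$ and put $Q=(2+\max_ib_i)^N$.

**Lemma 5.** *Let $L_i$ be linear with $\|L_i\|\le b_i+1$. Let $\xi\in C^N$, put $\rho_i=\xi_{i+1}-\xi_i+L_i\xi_i$, and fix $j$. Then $\|\xi_i\|\le Q(\|\xi_j\|+\|\rho\|)$ for all $i$. Moreover, there is $\zeta\in C^N$ with $\zeta_{i+1}=\zeta_i-L_i\zeta_i$ for $i\ne j$ such that*
$$
\|\zeta_j-\xi_j\|\le Q\|\rho\|,\qquad\|\zeta_{j+1}-\zeta_j+L_j\zeta_j\|\le Q\|\rho\|.
$$

*Proof.* The first bound follows by iterating $\xi_{i+1}=(I-L_i)\xi_i+\rho_i$ from $i=j$.

Set $\zeta_{j+1}=\xi_{j+1}$ and define the other components by the stated recursion. The differences $f_i=\xi_i-\zeta_i$ satisfy $f_{j+1}=0$ and $f_{i+1}=(I-L_i)f_i+\rho_i$ for $i\ne j$. Also $\zeta_{j+1}-\zeta_j+L_j\zeta_j=(I-L_j)f_j+\rho_j$. Iteration gives both remaining bounds. □

The next lemma is an iterative form of the method of continuity. Nested iterations of this kind occur for monotone operators in [13], and the use of two calls per level is borrowed from the multigrid W-cycle [14].

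Let $U$ be a Lipschitz self-mapping of a Banach space. Let $\beta>0$, $c\in(0,1]$ and $\lambda_0>4\operatorname{Lip}U$. Define
$$
\lambda_{k+1}=\max\{0,\lambda_k-c(\beta+\lambda_k)/5\},\qquad W_0(y,x)=(y-Ux)/\lambda_0,
$$
$$
W_{k+1}(y,x)=W_k\big(y+(\lambda_k-\lambda_{k+1})x',\,x'\big),\quad\text{where } x'=W_k\big(y+(\lambda_k-\lambda_{k+1})x,\,x\big). \tag{9}
$$
One evaluation of $W_k$ uses $2^k$ evaluations of $U$. Since $\beta+\lambda_{k+1}=\max\{\beta,(1-c/5)(\beta+\lambda_k)\}$, the first $k$ with $\lambda_k=0$ is at most $1+(5/c)\log(1+\lambda_0/\beta)$.

**Lemma 6.** *Suppose that $\|(U+\lambda I)x-(U+\lambda I)y\|\ge c(\beta+\lambda)\|x-y\|$ for all $x,y$ and all $\lambda\ge0$. Then each $U+\lambda_kI$ is bijective, and its inverse $R_k$ satisfies*
$$
\|W_k(y,x)-R_ky\|\le\tfrac14\|x-R_ky\|.
$$

*Proof.* The case $k=0$ holds because $W_0(y,\cdot)$ is a $\frac14$-contraction.

Assume the statement for $k$. The mapping $\Theta x=R_k(y+(\lambda_k-\lambda_{k+1})x)$ is a $\frac15$-contraction. Its fixed point $z$ is the unique solution of $Uz+\lambda_{k+1}z=y$. In (9) we have
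$$
\|x'-z\|\le\tfrac14\|x-\Theta x\|+\|\Theta x-z\|\le\left(\tfrac14\cdot\tfrac65+\tfrac15\right)\|x-z\|=\tfrac12\|x-z\|.
$$
The second call halves the distance again. □

**Lemma 7** (see [15, 16]).

(a) *If $S$ is an $m$-accretive operator with a zero in a uniformly smooth space, then for each $v$ the points $(I+sS)^{-1}v$ converge strongly to a zero of $S$ as $s\to\infty$.*

(b) *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_n\chi_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup\chi_n\le0$. Then $s_n\to0$.*

We also use the standard fact that a Lipschitz accretive self-mapping of a Banach space is $m$-accretive. The section ends with a sufficient condition that is easy to check.

**Proposition 8.** *Assume (2), and put $\nu_i=qb_i^{1-q}-K$. Suppose that, for some $j$,*
$$
\nu_i>0\quad(i\ne j),\qquad\nu_j+\Big(\sum_{i\ne j}\nu_i^{-1/(q-1)}\Big)^{1-q}>0. \tag{10}
$$
*Then $\varrho(b)<1$. For $N=q=2$, condition (10) is $\alpha_1/\mu_1+\alpha_2/\mu_2>K$.*

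*Proof.* Let $\xi$ be a cycle of linear operators $L_i\in\mathcal A(b_i)$, and put $e_i=L_i\xi_i$. By (2), $\|\xi_{i+1}\|^q\le\|\xi_i\|^q-\nu_i\|e_i\|^q$. Summing gives $\sum\nu_i\|e_i\|^q\le0$. Since $\sum e_i=0$, Hölder's inequality gives
$$
\|e_j\|^q\le\Big(\sum_{i\ne j}\nu_i^{-1/(q-1)}\Big)^{q-1}\sum_{i\ne j}\nu_i\|e_i\|^q.
$$
Now (10) forces $e_j=0$, and then $e_i=0$ for all $i$. Thus $b$ is admissible. As (10) is an open condition on $b$, we get $\varrho(b)<1$. □

## 2. Implicit Scheme and Its Convergence Criterion

The implicit scheme adds a small term to the first equation of the system. Choose $r_n>0$ and $\sigma_n,\beta_n\in(0,1]$ with
$$
r:=\inf_nr_n>0,\qquad\beta_n/\sigma_n\to0,\qquad\sigma_n^q/\beta_n\to0. \tag{11}
$$
These conditions imply $\sigma_n\to0$. Any null sequence $\beta_n$ in $(0,1]$ is allowed, with $\sigma_n=\beta_n^s$ and $1/q<s<1$. Put
$$
H_n=\sigma_n(I-J_{r_n})+\beta_nM.
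$$
This mapping is $\gamma\beta_n$-strongly accretive and has Lipschitz constant $O(\sigma_n)$. The scheme is
$$
x_2=x_1-S_1x_1-H_nx_1,\qquad x_{i+1}=x_i-S_ix_i\quad(2\le i\le N). \tag{12}
$$

Put $\omega=3^{-q/(q-1)}b_1$ and $c=\min\{\gamma,\omega\}/(6NQ^4)$. Using the Kronecker symbol, define $\mathcal F_n,\mathcal D:C^N\to C^N$ by
$$
(\mathcal F_n\mathbf x)_i=x_{i+1}-x_i+S_ix_i+\delta_{i1}H_nx_1,\qquad(\mathcal D\mathbf x)_i=x_{i+1}-x_i+\delta_{i1}\omega x_1.
$$
Then (12) reads $\mathcal F_n\mathbf x=0$. The linear operator $\mathcal D$ has an explicit inverse: if $\mathcal D\mathbf x=\mathbf y$, then $x_1=\omega^{-1}\sum y_i$, and the other components follow in turn.

**Lemma 9.** *Suppose that $\varrho(b)<1$ and (11) holds. For all large $n$, all $\lambda\ge0$ and all $\mathbf x,\mathbf y\in C^N$,*
$$
\|(\mathcal F_n+\lambda\mathcal D)\mathbf x-(\mathcal F_n+\lambda\mathcal D)\mathbf y\|\ge c(\beta_n+\lambda)\|\mathcal D(\mathbf x-\mathbf y)\|. \tag{13}
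$$

*Proof.* Put $\xi=\mathbf x-\mathbf y$. Apply Lemma 3 to $S_i$ at $x_i,y_i$ and to $H_n$ at $x_1,y_1$, obtaining $L_i$ and $H'$. Set
$$
\hat L_1=\frac{L_1+H'+\lambda\omega I}{1+\lambda},\qquad\hat L_i=\frac{L_i}{1+\lambda}\quad(i\ge2),\qquad m=\frac{\gamma\beta_n+\lambda\omega}{2(1+\lambda)}.
$$
The left side of (13) equals $(1+\lambda)\|\rho\|$, where $\rho_i=\xi_{i+1}-\xi_i+\hat L_i\xi_i$.

A linear operator $E$ with $\|E\|\le m$ can be written as $(E'+\lambda E'')/(1+\lambda)$, where $\|E'\|\le\gamma\beta_n/2$ and $\|E''\|\le\omega/2$. By Lemma 2(b), $\omega I+E''\in\mathcal A(b_1)$. By the same lemma and (11), $H'+E'\in\mathcal A(\eta)$ for large $n$, uniformly in all the choices made. Hence $\hat L_1+E$ lies in $\mathcal A(b_1+\eta)$ and is $m$-strongly accretive. In particular, $m\le b_1+1\le Q$.

Apply Lemma 5 to the $\hat L_i$ with $j=1$, and put $d=\zeta_2-\zeta_1+\hat L_1\zeta_1$. Suppose that $\|d\|<m\|\zeta_1\|$. Then there is an operator $E$ of rank at most one with $\|E\|\le m$ and $E\zeta_1=-d$. This makes $\zeta$ a cycle of $(\hat L_1+E,\hat L_2,\dots,\hat L_N)$ with $\zeta_1\neq0$, contrary to (P).

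Thus $m\|\zeta_1\|\le Q\|\rho\|$. Lemma 5 now gives $m\|\xi_i\|\le3Q^3\|\rho\|$ for each $i$. Since $\|\mathcal D\|\le2+\omega\le Q$, we obtain $m\|\mathcal D\xi\|\le3NQ^4\|\rho\|$, which implies (13). □

**Theorem 10.** *Under the standing assumptions, suppose that $\Delta\ne\emptyset$, $\varrho(b)<1$, and (11) holds. Then (6) has a unique solution $x^*$. For all large $n$, the system (12) has a unique solution $\mathbf x^n$, and $\mathbf x^n$ converges strongly to the solution $\mathbf x^*$ of (5) whose first component is $x^*$.*

*Proof.* By Lemma 9, Lemma 6 applies to $U=\mathcal F_n\mathcal D^{-1}$ for large $n$. Hence $\mathcal F_n$ is bijective, and $\mathbf x^n$ exists and is unique.

Take any $u\in\Delta$, and let $\mathbf u$ be the cycle with $u_1=u$. Since $\mathcal F_n\mathbf u=(\beta_nMu,0,\dots,0)$, inequality (13) with $\lambda=0$ shows that $\xi^n=\mathbf x^n-\mathbf u$ is bounded. Put
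$$
w_n=x_1^n-J_{r_n}x_1^n,\qquad h_n=\sigma_nw_n+\beta_nMx_1^n,\qquad e_i^n=S_ix_i^n-S_iu_i.
$$
Then $h_n\to0$. By Lemma 3 there are linear $L_i^n\in\mathcal A(b_i)$ with $L_i^n\xi_i^n=e_i^n$, so
$$
\xi_{i+1}^n=\xi_i^n-L_i^n\xi_i^n-\delta_{i1}h_n. \tag{14}
$$
Applying (P) to tuples of the form $(L_1^n+T,L_2^n,\dots,L_N^n)$ gives:

> **(P′)** If $\xi_1^n\ne0$, no strongly accretive linear $T\in\mathcal A(\eta)$ satisfies $T\xi_1^n=h_n$.

*Step 1: $w_n\to0$.* Suppose that $\|w_n\|$ is bounded away from zero along a subsequence. We have $\|\xi_1^n-w_n\|=\|J_{r_n}x_1^n-u\|\le\|\xi_1^n\|$. Hence $\|\xi_1^n\|$ is bounded away from zero, and by (1) so is $\langle w_n,J\xi_1^n\rangle$.

Since $h_n/\sigma_n-w_n\to0$, the pairs $(\xi_1^n,h_n/\sigma_n)$ eventually satisfy (8) with a fixed $\theta$. Let $T_n$ be given by Lemma 4. By Lemma 2, $\sigma_nT_n\in\mathcal A(\eta)$ for large $n$. This contradicts (P′).

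*Step 2: for every $u\in\Delta$,*
$$
\limsup_n\,\langle Mx_1^n,J(x_1^n-u)\rangle\le0. \tag{15}
$$
Otherwise the pairs $(\xi_1^n,Mx_1^n)$ satisfy (8) with a fixed $\theta$ along a subsequence. Let $T_n$ be given by Lemma 4. Lemma 3, applied to $I-J_{r_n}$, gives an accretive linear $Z_n$ with $\|Z_n\|\le2$ and $Z_n\xi_1^n=w_n$.

The operator $\sigma_nZ_n+\beta_nT_n$ maps $\xi_1^n$ to $h_n$. It has norm $O(\sigma_n)$ and is $(\theta\beta_n/2)$-strongly accretive. By (11) and Lemma 2(b), it lies in $\mathcal A(\eta)$ for large $n$. This again contradicts (P′).

*Step 3: $e_j^n\to0$ for every $j$.* Suppose that $\|e_j^n\|$ is bounded away from zero along a subsequence. Since $L_j^n\in\mathcal A(b_j)$, the norms $\|\xi_j^n\|$ are bounded away from zero as well. For the same reason, there is $\theta>0$ such that the pairs $(\xi_j^n,e_j^n)$ satisfy (8) with $2\theta$ in place of $\theta$.

By (14) and Lemma 5, there are tuples $\zeta^n$ that satisfy the cycle equations of $(L_i^n)$ for $i\ne j$, with
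$$
\zeta_j^n-\xi_j^n\to0,\qquad d_n:=\zeta_{j+1}^n-\zeta_j^n+L_j^n\zeta_j^n\to0.
$$
Fix $s\in(0,1)$ so small that $sT\in\mathcal A(\eta)$ for every linear $(\theta/2)$-strongly accretive $T$ of norm at most $\Lambda(\theta)$. For large $n$, the pair $(\zeta_j^n,L_j^n\zeta_j^n-d_n/s)$ satisfies (8). Let $T_n$ be given by Lemma 4.

The operator $(1-s)L_j^n+sT_n$ is strongly accretive, lies in $\mathcal A(b_j+\eta)$, and maps $\zeta_j^n$ to $\zeta_j^n-\zeta_{j+1}^n$. Putting it in place of $L_j^n$ makes $\zeta^n$ a cycle with $\zeta_j^n\ne0$, contrary to (P).

*Step 4: convergence.* We use the asymptotic center argument of [15, 17]. Define Lipschitz accretive self-mappings of $C$ by
$$
\tilde S_0=I-J_r,\qquad\tilde S_ix=S_i(x+u_i-u)-S_iu_i\quad(1\le i\le N). \tag{16}
$$
Every common zero $z$ of these mappings lies in $\Delta$, because $(z+u_i-u)_i$ is then a cycle. By (14) and Step 3, $\xi_i^n-\xi_1^n\to0$. Together with (3) and Steps 1 and 3, this gives $\tilde S_ix_1^n\to0$ for $0\le i\le N$.

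Let $\mathcal U$ be a free ultrafilter on the positive integers. The function $\varphi(y)=\lim_{\mathcal U}\|x_1^n-y\|^2$ on $C$ is continuous and coercive, and it is strictly convex by uniform convexity. Let $z$ be its unique minimizer.

The mapping $R=(I+\tilde S_i)^{-1}$ is nonexpansive, and $\|Rx_1^n-x_1^n\|\le\|\tilde S_ix_1^n\|\to0$. Hence $\varphi(Rz)\le\varphi(z)$, so $Rz=z$. This holds for every $i$, and therefore $z\in\Delta$.

Uniform smoothness allows us to differentiate $\varphi$ under the limit. Thus $\lim_{\mathcal U}\langle v,J(x_1^n-z)\rangle=0$ for all $v\in C$. Using this with $v=Mz$, and (15) with $z$ in place of $u$, we get
$$
\gamma\varphi(z)\le\lim_{\mathcal U}\langle Mx_1^n-Mz,J(x_1^n-z)\rangle\le0.
$$
So $x_1^n\to z$ along $\mathcal U$, and (15) shows that $z$ solves (6). The solution is unique and $\mathcal U$ was arbitrary, so $x_1^n\to x^*$. The other components converge by (12). □

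*Remark 11.* Theorem 10 extends the class of problems solved in [5, Theorem 18] in three respects.

(a) Condition (7) is replaced by $\varrho(b)<1$. For instance, when $N=q=2$, (2) holds and $\mu_1\le\alpha_1/K$, every $\mu_2>0$ is allowed.

(b) The number $N$ and the exponent $q$ are arbitrary.

(c) The mapping $M$ may be nonlinear, and there is no upper bound on its modulus.

The auxiliary mappings $F$ and $f$ of [5] do not enter problem (6) and are not needed.

## 3. Explicit Schemes and Their Convergence Criteria

We give two explicit schemes. The first covers the whole range $\varrho(b)<1$.

Put $U_n=\mathcal F_n\mathcal D^{-1}$ and fix $\lambda_0>4\sup_n\operatorname{Lip}U_n$. Let $W^n$ be the mapping $W_k$ of (9), formed with $U=U_n$, $\beta=\beta_n$ and the constant $c$ of Section 2, where $k$ is the first index with $\lambda_k=0$.

**Theorem 12.** *Under the hypotheses of Theorem 10, take any $\mathbf z_0\in C^N$ and put*
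$$
\mathbf z_{n+1}=W^n(0,\mathbf z_n). \tag{17}
$$
*Then $\mathcal D^{-1}\mathbf z_n\to\mathbf x^*$. Step $n$ uses only linear combinations and at most $2(1+\lambda_0/\beta_n)^{5/c}$ evaluations of each of $\Pi_CB_i$, $J_{r_n}$ and $M$.*

*Proof.* By Lemmas 6 and 9, $\|\mathbf z_{n+1}-\mathcal D\mathbf x^n\|\le\frac14\|\mathbf z_n-\mathcal D\mathbf x^n\|$ for large $n$. Hence
$$
\|\mathbf z_{n+1}-\mathcal D\mathbf x^*\|\le\tfrac14\|\mathbf z_n-\mathcal D\mathbf x^*\|+\tfrac54\|\mathcal D(\mathbf x^n-\mathbf x^*)\|.
$$
The last term tends to zero by Theorem 10, so $\mathbf z_n\to\mathcal D\mathbf x^*$. The bound on the evaluations follows from the count given after (9). □

The exponent $5/c$ does not depend on the space, but it is very large, and we do not claim that (17) is practical. In the setting of [5], one evaluation of each mapping per step is enough on the whole range (10). The unequal shifts below are suggested by projective splitting [18], and the subsequence argument at the end of the proof is in the manner of Maingé [19].

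**Theorem 13.** *Under the standing assumptions, let $N=q=2$ and $\Delta\ne\emptyset$, and assume (2). Put $a_i=\alpha_i/\mu_i$, and suppose that $a:=a_1+a_2>K$. Put $\vartheta=K/a$ and let*
$$
0<\tau\le\frac{1-\vartheta}{4K(b_1+b_2)}.
$$
*Assume (11) and $\sum\beta_n=\infty$. Starting from any $z_0,d_1^0,d_2^0\in C$, define*
$$
\begin{aligned}
y_i^n&=z_n+(a_i/a)\,d_i^n,\qquad d_i^{n+1}=\mu_i\Pi_CB_iy_i^n\qquad(i=1,2),\\
z_{n+1}&=z_n-\tau(d_1^{n+1}+d_2^{n+1})-H_ny_1^n.
\end{aligned} \tag{18}
$$
*Then $(y_1^n,y_2^n)\to\mathbf x^*$. In particular, $y_1^n$ converges strongly to the solution of (6).*

*Proof.* The cycle $\mathbf x^*$ exists by Proposition 8 and Theorem 10.

Bound $\|y+v\|^2$ from below by the subgradient inequality at $x$, and from above by (2) at $y$. A second use of (2) gives $2\langle v,Jx-Jy\rangle\le K(\|x-y\|^2+\|v\|^2)$. Scaling $v$ shows that $J$ is $K$-Lipschitz.

We have $S_1x_1^*=x_1^*-x_2^*=-S_2x_2^*$, so the point $z^*=x_i^*-(a_i/a)S_ix_i^*$ does not depend on $i$. Put
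$$
\zeta_n=z_n-z^*,\qquad e_i^n=d_i^n-S_ix_i^*,\qquad\xi_i^n=y_i^n-x_i^*=\zeta_n+(a_i/a)e_i^n,
$$
$$
D_n=\sum_ia_i\|e_i^n\|^2,\qquad\mathcal E_n=\|\zeta_n\|^2+\tau D_n,\qquad h_n=H_ny_1^n.
$$
Since $\langle e_i^{n+1},J\xi_i^n\rangle\ge a_i\|e_i^{n+1}\|^2$ and $\|J\xi_i^n-J\zeta_n\|\le\vartheta a_i\|e_i^n\|$, we have
$$
2\langle e_1^{n+1}+e_2^{n+1},J\zeta_n\rangle\ge(2-\vartheta)D_{n+1}-\vartheta D_n.
$$
Also $\|e_1^{n+1}+e_2^{n+1}\|^2\le(b_1+b_2)D_{n+1}$. So (2) and the choice of $\tau$ give
$$
\mathcal E_{n+1}\le\mathcal E_n-\tau(1-\vartheta)\left(D_n+\tfrac12D_{n+1}\right)-2\langle h_n,J\zeta_n\rangle+2K\|h_n\|^2.
$$
Replacing $J\zeta_n$ by $J\xi_1^n$ costs at most $2K\|h_n\|\|e_1^n\|$. By Young's inequality,
$$
\mathcal E_{n+1}\le\mathcal E_n-\tfrac12\tau(1-\vartheta)(D_n+D_{n+1})-2\langle h_n,J\xi_1^n\rangle+O(\|h_n\|^2).
$$

Put $\psi_n=\langle y_1^n-J_{r_n}y_1^n,J\xi_1^n\rangle\ge0$. Then
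$$
\langle h_n,J\xi_1^n\rangle\ge\sigma_n\psi_n+\beta_n\gamma\|\xi_1^n\|^2+\beta_n\langle Mx^*,J\xi_1^n\rangle.
$$
Moreover, $\|h_n\|^2=o(\beta_n)(1+\mathcal E_n)$ by (11), and $\mathcal E_n=O(\|\xi_1^n\|^2+D_n)$. Hence there is $c_1>0$ such that, for large $n$,
$$
\mathcal E_{n+1}\le(1-c_1\beta_n)\mathcal E_n+\beta_n\chi_n+o(\beta_n), \tag{19}
$$
where
$$
\chi_n=-2\langle Mx^*,J\xi_1^n\rangle-c_1(D_n+D_{n+1}+\sigma_n\psi_n)/\beta_n.
$$
Since $\chi_n$ is at most a constant times $\sqrt{\mathcal E_n}$, inequality (19) shows that $\mathcal E_n$ is bounded. By Lemma 7(b), it remains to prove $\limsup\chi_n\le0$.

Consider a subsequence on which $\chi_n\ge0$. Along it, $D_n$, $D_{n+1}$ and $\psi_n$ tend to zero. Form the mappings (16) with $\mathbf u=\mathbf x^*$. By (1) and (3), $\tilde S_0y_1^n\to0$. Since $e_i^{n+1}\to0$ and $\xi_1^n-\xi_2^n\to0$, we also have $\tilde S_iy_1^n\to0$ for $i=1,2$.

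Put $\tilde S=\tilde S_0+\tilde S_1+\tilde S_2$, so that $\tilde Sx^*=0$. If $\tilde Sz=0$, the three nonnegative numbers $\langle\tilde S_iz,J(z-x^*)\rangle$ vanish. By (1) and inverse-strong accretivity, each $\tilde S_iz$ is then zero. Thus $\tilde S^{-1}0\subset\Delta$.

Let $v=x^*-Mx^*$ and $v_s=(I+s\tilde S)^{-1}v$. By Lemma 7(a), $v_s\to z\in\Delta$ as $s\to\infty$. Accretivity gives $\langle v-z,J(z-x^*)\rangle\ge0$, and together with (6) this forces $z=x^*$.

For fixed $s$, accretivity also gives $\liminf_n\langle v-v_s,J(v_s-y_1^n)\rangle\ge0$ along the subsequence. Letting $s\to\infty$ and using the uniform continuity of $J$, we obtain $\liminf_n\langle Mx^*,J\xi_1^n\rangle\ge0$ along it. Hence $\limsup\chi_n\le0$. □

*Remark 14.* Theorem 13 covers every problem treated in [5, Theorem 21]. It needs neither weak continuity of $J$ nor summable increments of the parameters.

The iteration of [5] cannot be kept on the larger range. In the Euclidean plane $\mathbb C$, let $A=0$, and let $S_1$ and $S_2$ be multiplication by $(1-\mathrm i)/2$ and $1+3\mathrm i$. Then $b=(1,10)$ and $a=11/10>K=1$. However, $G=(I-S_2)(I-S_1)$ is multiplication by $\frac32(1-\mathrm i)$, so $(1-t)I+tG$ expands distances for every $t>0$. When $V$, $F$ and $f$ are positive multiples of $I$, each step of [5, (87)] multiplies by a nonzero number whose modulus eventually exceeds $2$. That iteration therefore diverges from every nonzero starting point.

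## 4. Sharpness of the Criterion

We first show that the constant $1$ in the condition $\varrho(b)<1$ cannot be increased in any space. We then compute $\varrho$ in $L^p$.

**Theorem 15.** *Let $X,C,q,N,\alpha_i,\mu_i$ be as in Section 1, and suppose that $\varrho(b)>1$. Take $A=0$ on $C$ and $M=\frac12I$. There are mappings $B_i:C\to C$ satisfying (4) for which $\Delta\ne\emptyset$ but (6) has no solution.*

*Proof.* There are numbers $b_i'<b_i$, linear operators $L_i\in\mathcal A(b_i')$, and a cycle $\xi$ with $L_j\xi_j\ne0$ for some $j$. By linearity, no $\xi_i$ is zero. Since $\langle L_j\xi_j,J\xi_j\rangle>0$, Lemma 4 gives a strongly accretive linear $T$ with $T\xi_j=L_j\xi_j$. For small $\epsilon>0$, the Lipschitz mapping
$$
T'x=Tx+\epsilon(\|\xi_j\|-\|x\|)\xi_{j+1}
$$
is still strongly accretive. By Lemma 2, $S_j=(1-s)L_j+sT'$ lies in $\mathcal A(b_j)$ for small $s>0$. Put $S_i=L_i$ for $i\ne j$, and put $B_i=S_i/\mu_i$ for all $i$. Then (4) holds.

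Both $\xi$ and $-\xi$ are cycles of $(S_i)$, so $\pm\xi_1\in\Delta$. One turn of the recursion starting from $x_1=0$ ends at $-s\epsilon\|\xi_j\|\xi_1\ne0$, so $0\notin\Delta$.

A solution of (6) would satisfy $\langle x^*,J(x^*\pm\xi_1)\rangle\le0$, and hence $\|x^*\pm\xi_1\|\le\|\xi_1\|$. Strict convexity would give $x^*=0$, which is not in $\Delta$. □

**Theorem 16.** *Let $X=C=L^p$, where $2\le p<\infty$ and the dimension is at least two. Let $q=2$ and $K=p-1$. Then $\varrho(b)<1$ if and only if (10) holds for some $j$. In particular, for $N=2$,*
$$
\varrho(b)=\frac{p-1}{\alpha_1/\mu_1+\alpha_2/\mu_2}.
$$

*Proof.* Sufficiency is Proposition 8. Suppose that (10) fails for every $j$. Then there is a nonzero $g\in\mathbb R^N$ with $\sum g_i=0$ and $\sum\nu_ig_i^2\le0$. Indeed, if two of the $\nu_i$ are nonpositive, take $g$ equal to $1$ and $-1$ at those indices and $0$ elsewhere. If only $\nu_j$ is nonpositive, take $g_i=1/\nu_i$ for $i\ne j$.

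Let $b'=b/s$ with $0<s<1$, so that
$$
\sum_i g_i^2/b_i'<\frac K2\sum_i g_i^2. \tag{20}
$$
We show that $b'$ is not admissible. This gives $\varrho(b)\ge1$.

Choose disjointly supported $f_1,f_2$ with $\|f_1\|^p=\|f_2\|^p=1/2$. Put $w=f_1+f_2$ and $v=f_1-f_2$. These are unit vectors with $|v|=|w|$ and $\langle v,Jw\rangle=\langle w,Jv\rangle=0$. Define
$$
Px=\langle x,Jw\rangle w,\qquad Rx=\langle x,Jw\rangle v-K\langle x,Jv\rangle w.
$$
We claim that there is a constant $C_0$ with
$$
|\langle Rx,Jx\rangle|\le C_0\langle x-Px,Jx\rangle,\qquad x\in L^p. \tag{21}
$$
If $\|x-Px\|\ge\|Px\|$, this follows from (1). Otherwise we may assume by homogeneity that $x=w+f$, with $Pf=0$ and $\|f\|\le1$. We may also replace $Jx$ by its positive multiple $\phi(x)=|x|^{p-2}x$.

Put $\Xi=(|w|+|f|)^{p-2}f^2$. With positive constants depending only on $p$, we have the pointwise bounds
$$
f\,\big(\phi(w+f)-\phi(w)\big)\ge c_p\Xi,\qquad|w|\,\big|\phi(w+f)-\phi(w)-K|w|^{p-2}f\big|\le C_p\Xi.
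$$
The first is the usual monotonicity estimate for $\phi$. The second follows from Taylor's formula where $|f|\le|w|/2$; elsewhere its left side is $O(|f|^p)$. Integrating, we obtain
$$
\int f\phi(x)\ge c_p\!\int\Xi,\qquad\int v\phi(x)=K\langle f,Jv\rangle+O\Big(\int\Xi\Big),\qquad\int w\phi(x)=1+O\Big(\int\Xi\Big).
$$
Since $Rx=v-K\langle f,Jv\rangle w$, the first-order terms cancel in $\int(Rx)\phi(x)$. This proves (21).

Fix $\Lambda\ge1+C_0\max_i|g_i|$ and put $Z_i=g_iR+\Lambda(I-P)$. By (21),
$$
\langle Z_ix,Jx\rangle\ge\langle x-Px,Jx\rangle\ge0. \tag{22}
$$
Choose real numbers $t_i$ with $t_i-t_{i+1}=g_i$. Then $\sum g_it_i=\frac12\sum g_i^2$. By (20), there are numbers $m_i>g_i^2/b_i'$ with $\sum m_i=K\sum g_it_i$. We can therefore choose $k_i$ with $k_i-k_{i+1}=m_i-Kg_it_i$. For small $\epsilon>0$, put
$$
\xi_i=(1+\epsilon^2k_i)w+\epsilon t_iv,\qquad L_ix=\epsilon Z_ix+\epsilon^2\langle x,Jw\rangle\,\frac{m_iw-(\Lambda t_i+\epsilon k_ig_i)v}{1+\epsilon^2k_i}.
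$$
Using $Rw=v$ and $Rv=-Kw$, we find
$$
L_i\xi_i=\epsilon g_iv+\epsilon^2(m_i-Kg_it_i)w=\xi_i-\xi_{i+1}.
$$
Thus $\xi$ is a nonconstant cycle of $(L_i)$.

It remains to check that $L_i\in\mathcal A(b_i')$. Uniformly for $\|x\|=1$,
$$
\epsilon^{-2}\big(\langle L_ix,Jx\rangle-\|L_ix\|^2/b_i'\big)=\epsilon^{-1}\langle Z_ix,Jx\rangle+\Psi_i(x)+O(\epsilon), \tag{23}
$$
where
$$
\Psi_i(x)=\langle x,Jw\rangle\langle m_iw-\Lambda t_iv,Jx\rangle-\|Z_ix\|^2/b_i'.
$$
The function $\Psi_i$ is bounded and continuous on the unit sphere, and $\Psi_i(\pm w)=m_i-g_i^2/b_i'>0$. So $\Psi_i$ has a positive lower bound on a neighborhood of $\{w,-w\}$. Outside that neighborhood, $\langle Z_ix,Jx\rangle$ has a positive lower bound by (22) and (1). Hence (23) is positive on the whole sphere for small $\epsilon$, as required.

The formula for $N=2$ follows from the homogeneity of $\varrho$. □

*Remark 17.* Let $C=L^q$ with $1<q<2$, use the same exponent $q$ in (4), and let $N=2$. The scalar Hölder estimate for $t\mapsto|t|^{q-2}t$ gives
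$$
\langle x-y,j_qx-j_qy\rangle\le2^{2-q}\|x-y\|^q.
$$
For a cycle $(\xi_1,\xi_2)$ of linear operators $L_i\in\mathcal A(b_i)$, the left side at $(\xi_1,\xi_2)$ is at least $(b_1^{1-q}+b_2^{1-q})\|\xi_1-\xi_2\|^q$. Hence $\varrho(b)<1$ whenever $b_1^{1-q}+b_2^{1-q}>2^{2-q}$. The operators $L_1=L_2=2I\in\mathcal A(2)$ have the cycle $(\xi,-\xi)$, so $\varrho(t,t)=t/2$. We have not determined $\varrho$ off the diagonal in these spaces.

*Remark 18.* Theorems 10, 12 and 15 leave the case $\varrho(b)=1$ undecided. They also keep the hypothesis $C\pm C\subset C$ of [5], and we make no claim for general convex sets.
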